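# LEARNING SOCIALLY STABLE MATCHINGS EFFICIENTLY: THE PRICE OF SHARED EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When players revise their opinions over a social network, one evaluation is evidence about many preferences. We ask how much of this shared evidence an efficient learner can use to identify the player-optimal stable matching. The existing algorithm for arbitrary arm priorities recovers all rankings, and its cost can exceed the information lower bound $H_{\rm opt}\log(1/\delta)$ by an unbounded factor. We show that the same is true of every certificate assembled from individual comparisons. We then give a polynomial-time algorithm with leading cost at most $(1+\varepsilon)(1+\sqrt\sigma)^2H_{\rm opt}\log(1/\delta)$, for all networks and all priorities. The *sharing number* $\sigma$ is at most $\min\{N,K,\alpha_{\min}^{-2}\}$ for $N$ players, $K$ arms and smallest anchoring weight $\alpha_{\min}$. This dependence is necessary. On star and complete networks with anchoring $\alpha$, no polynomial-time algorithm attains a factor below $(1+1/(2\alpha))^2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On these networks, efficient computation therefore costs a factor $\Theta(\alpha^{-2})$ in evaluations.

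## 1 INTRODUCTION

Workers choosing employers and families choosing schools combine their own impressions with those of their peers. Anonymous (2027) turned this observation into a pure-exploration problem. A platform samples noisy intrinsic utilities, but stability is judged by the utilities that result from Friedkin–Johnsen deliberation (Friedkin & Johnsen, 1990). The goal is to find the player-optimal stable matching with error probability at most $\delta$.

That paper proves a lower bound governed by the cost $H_{\rm opt}$ of excluding every instance with a different target. Its main theorem (Theorem 2 there) gives an algorithm, SAE-Q, with leading cost of order $H_2\log^2(1/\Delta_{\min})\log(1/\delta)$. Here $H_2$ is the cost of resolving all pairwise comparisons and $\Delta_{\min}$ is the smallest social gap. The ratio $H_2/H_{\rm opt}$ is unbounded. A matching-specific algorithm is given only when all arms share one priority order, and a polynomial-size certificate for general priorities is left open.

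In this paper we construct such a certificate and determine, up to a constant, the worst-case loss it must incur. Our contributions are as follows.

- We show that under social influence a matching can be cheap to identify although each comparison is arbitrarily expensive (Section 2).
- We prove that efficient algorithms lose a factor $\Omega(\alpha^{-2})$ against the information bound, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Section 5).
- We give an efficient algorithm that replaces $H_2\log^2(1/\Delta_{\min})$ by $\min\{(1+\sqrt\sigma)^2H_{\rm opt},\,2H_2\}$. Its finite-sample guarantee does not involve $\Delta_{\min}$, and its loss stays bounded in a market of fixed size even as anchoring vanishes (Section 6).

## 2 Motivating Illustration of Shared Evidence

Let two players listen to each other, each keeping weight $\alpha$ on their own evaluation. Arm 1 ranks player 1 first and arm 2 ranks player 2 first. In the notation of Section 4, take

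$$\Gamma=\frac1{2-\alpha}\begin{pmatrix}1&1-\alpha\\1-\alpha&1\end{pmatrix},\qquad \mu=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix},\qquad a=\frac{\alpha}{2-\alpha}.$$

The target is $\{(1,1),(2,2)\}$, and both social gaps equal $a/2$. Either gap can be closed by moving every entry of $\mu$ by $a/4$. One unit of Gaussian information about either comparison thus costs at least $32/a^2$ evaluations.

The target changes at an instance $\lambda$ only if *both* comparisons reverse. Adding the two reversed inequalities and dividing by $a$ gives

$$\lambda_{1,1}-\lambda_{1,2}-\lambda_{2,1}+\lambda_{2,2}<0.$$

The left side equals $1$ at $\mu$, so eight evaluations of each pair give unit information against every alternative. Hence $H_{\rm opt}\le32$ for every $\alpha$. A near-optimal learner must exploit cancellations between different players' comparisons, possibly without resolving any of them.

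## 3 Related Work

**Pure exploration in matching markets.** The closest work is Anonymous (2027), from which we take the model and the division of alternatives into loss of stability and loss of optimality. Without social influence, Pagare et al. (2025) attain the asymptotic lower bound for one-sided learning when the stable matching is unique. Athanasopoulos et al. (2026) allow several stable matchings and stop when the certified comparisons determine the optimal one. Section 2 shows why such certificates do not suffice here.

**Certificates of optimality.** Optimality is classically characterized by rotations (Gusfield & Irving, 1989). For noiseless comparison queries, Bampis et al. (2024) relate the smallest certificate to feedback arc sets, proving NP-hardness and a polylogarithmic approximation. Each of their queries concerns one player's preferences.

**General identification methods.** Tracking and game-based algorithms attain the information bound asymptotically, given an oracle for the optimal allocation or the nearest alternative (Garivier & Kaufmann, 2016; Degenne et al., 2019). Our reduction shows that the value of the allocation problem is NP-hard to approximate here. We use the explore-then-verify scheme of Karnin (2016) and Chen et al. (2017). We also borrow cost rounding for path problems (Hassin, 1992), multiplicative weights (Plotkin et al., 1995), and self-composition of labeled graphs (cf. Hassin et al., 2007). The new ingredients are the pinning inequality (Lemma 3), the search over correlated rotations (Lemma 4), and the social gadget of Appendix B.2.

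## 4 Model and Learning Protocol

**Social Preference Formation.** There are $N$ players and $K\ge2$ arms, and $d=NK$. A known column-stochastic matrix $P$ and anchoring weights $A=\mathrm{diag}(\alpha_u)$, $\alpha_u\in(0,1]$, define $\Gamma=A[I-P(I-A)]^{-1}$. We take $P$ and $A$ to be rational. The matrix $\Gamma$ is invertible, its columns $\gamma_u$ are probability vectors, and $\Gamma_{u,u}\ge\alpha_u$ (Anonymous, 2027, Lemmas 1 and 3). For $\lambda\in\mathbb R^{N\times K}$ with columns $\lambda_v$, the social utility of arm $v$ for player $u$ is
$$\theta_{u,v}(\lambda)=\langle\gamma_u,\lambda_v\rangle .$$

**Social Stability.** Arms have known strict priorities $\succ_v$, and everyone ranks being unmatched last. Let $\mathcal D$ be the set of real matrices inducing strict preferences, and let $F(\lambda)$ be the player-optimal stable matching. Outside $\mathcal D$ we break ties by arm index. Adding small constants to the columns shows that every $\lambda$ is a limit of strict instances with the same value of $F$. Put
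$$\mathrm{Alt}(M)=\{\lambda\in\mathcal D:F(\lambda)\ne M\}.$$
We assume $F$ is not constant, since otherwise no evaluation is needed.

**Pure Exploration.** Evaluating $(w,v)$ returns $\mu_{w,v}$ plus independent, centered, 1-sub-Gaussian noise. The cost $C$ is the number of evaluations, so we may evaluate one pair per round. An algorithm is *$\delta$-correct* on a class of instances if on each of them it stops almost surely and returns $F(\mu)$ with probability at least $1-\delta$. It is *efficient* if it reads observations to finite precision and its running time is polynomial in the market description, $\log(1/\delta)$, and the number of evaluations so far. Integer parts of observations count as input.

**Information Complexity.** For $p\ge0$ write $\|z\|_p^2=\sum_{w,v}p_{w,v}z_{w,v}^2$. A *design* is such a $p$ with total mass one. Define

$$r(p;\nu,M)=\inf_{\lambda\in\mathrm{Alt}(M)}\|\lambda-\nu\|_p,\qquad r^*(\nu,M)=\sup_p r(p;\nu,M),\qquad r_2(\nu)=\sup_p\inf_{\lambda\notin\mathcal D}\|\lambda-\nu\|_p,$$

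with suprema over designs. All three are 1-Lipschitz in $\nu$ for the maximum norm. Set
$$H_{\rm opt}=2/r^*(\mu,F(\mu))^2,\qquad H_2=1/r_2(\mu)^2 .$$
A segment joining instances with different targets contains a tie, so $H_{\rm opt}\le2H_2$. The all-$\frac12$ matrix is a limit of alternatives, so $r^*\le\frac12$ for $\mu\in(0,1]^{N\times K}$.

Under unit Gaussian noise, every algorithm that is $\delta$-correct on $\mathcal D$ satisfies $\mathbb E_\mu C\ge H_{\rm opt}\,\mathrm{kl}(1-\delta,\delta)$, by the change-of-measure argument of Garivier & Kaufmann (2016).

Our $H_2$ is that of Anonymous (2027). Their lower-bound constant $H^{\square}_{\rm opt}$ restricts alternatives to $(0,1]^{N\times K}$. If all means lie in $[\eta_0,1-\eta_0]$, then

$$H^{\square}_{\rm opt}\le H_{\rm opt}\le H^{\square}_{\rm opt}+2d/\eta_0^2, \tag{1}$$

because $2/\eta_0^2$ further evaluations per pair give unit information against every instance outside the box.

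## 5 Learning Challenges

### 5.1 Shared Thresholds

Fix a matching $M$ that is stable for some instance. The *threshold* of a matched player is $t_u(\lambda)=\theta_{u,M(u)}(\lambda)$. Player $u$ *desires* $v$ if $u$ is unmatched or $\theta_{u,v}>t_u$. If $v$ prefers $u$ to its assignment in $M$, then $u$ is matched, and we call $\{\lambda:\theta_{u,v}(\lambda)\ge t_u(\lambda)\}$ a *blocking half-space*.

For matched players with $u\succ_{M(u)}u'$, let $W(u,u')$ be the set of players that arm $M(u)$ ranks strictly between them. If all of these are matched, draw an *arc* $u\to u'$ and call them its *guards*. Consider the conditions

$$\theta_{u',M(u)}(\lambda)\ge t_{u'}(\lambda),\qquad \theta_{w,M(u)}(\lambda)\le t_w(\lambda)\quad\text{for }w\in W(u,u'). \tag{2}$$

The following is a form of the classical rotation criterion.

**Lemma 1 (Alternatives).** *(a) Every $\lambda\in\mathrm{Alt}(M)$ lies in a blocking half-space or satisfies (2) on all arcs of some simple cycle. (b) Every real matrix with either property lies in the closure of $\mathrm{Alt}(M)$. For this direction, the guard inequalities are needed only for guards off the cycle.*

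A player can guard many arcs of one cycle. Raising that player's threshold helps on all of those arcs but is paid for once. The following quantity bounds the cost of preventing this.

**Definition 1 (Sharing number).** *For a positive probability vector $q$ on players, let $y_u(q)=(\sum_w\Gamma_{w,u}^2/q_w)^{-1}$. Set*
$$\sigma=\min\Big\{K,\ \sup_q\sum_u y_u(q)\Big\}.$$

When an arm is sampled in proportions $q$, the number $y_u(q)$ is the precision gained per evaluation about player $u$'s utility for that arm. Thus $\sigma$ measures how many players one evaluation can inform.

**Proposition 1.** *We have $\sigma\le\min\{N,K,\alpha_{\min}^{-2}\}$ and $\sigma\le\max_w|\{u:\Gamma_{w,u}>0\}|$. On a ring with equal neighbor weights and $A=\alpha I$, we have $\sigma\le9/\sqrt\alpha$.*

### 5.2 Sample Complexity Lower Bounds

In the star and complete networks, each player weights all neighbors equally and has no self-loop. Both results below use unit Gaussian noise and require correctness only on $\mathcal D\cap(0,1]^{N\times K}$.

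**Theorem 1 (Lower bound for efficient algorithms).** *Fix a rational $\alpha\in(0,1)$ and $c<(1+\frac1{2\alpha})^2$. Restrict attention to star networks, or to complete networks, with $A=\alpha I$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $\delta$-correct algorithm satisfies, for all such instances and all $\delta$,*
$$\mathbb E_\mu C\le c\,H_{\rm opt}(\mu)\log(1/\delta)+\mathrm{poly}(N,K,1/\Delta_{\min}).$$

A second obstacle applies regardless of computation.

**Proposition 2 (Cost of locating the evidence).** *For every $n\ge2$ there is a market with $N=2n+1$ and $K=2n$ in which every $0.1$-correct algorithm has $\mathbb E_\mu C=\Omega(d\,H_{\rm opt}(\mu))$ on some instance.*

Lemma 1 and Proposition 1 are proved in Appendix A, and the lower bounds in Appendix B.

## 6 Threshold-Pinned Learning

Given an estimate $\nu$, we freeze the guards' thresholds in (2) at their values under $\nu$. All correlations within a column and along the cycle are retained, including the cancellation of Section 2. Consecutive arcs now interact through a single number, so a dynamic program can find a nearly cheapest cycle.

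We then add evaluations that pin the thresholds. Raising a guard's threshold can be imitated by lowering every arm on the cycle by one common vector, and the sharing number bounds the cost of this imitation.

Define
$$r_\sharp(\nu)=\max\Big\{\frac{r^*(\nu,F(\nu))}{1+\sqrt\sigma},\ r_2(\nu)\Big\}.$$
If all arms share one priority order, put $r_\sharp(\nu)=r^*(\nu,F(\nu))$ instead. In Proposition 3, Algorithm 1 and Appendices C–D, $1/\varepsilon\ge20$ is an integer.

**Proposition 3 (Polynomial-time certificate).** *Given rational $\nu$ and $h\in(0,\frac12]$, a procedure $\mathrm{Design}(\nu,h)$ returns a positive design $p$ and a number $\rho\ge0$ with $r(p;\nu,F(\nu))\ge\rho$. If $r_\sharp(\nu)\ge h$, then $\rho\ge(1-8\varepsilon)\min\{r_\sharp(\nu),1\}$. Its running time is polynomial in the input length and $1/\varepsilon$.*

Let $\psi(x)=\sqrt d+\sqrt{2\log(1/x)}$ and
$$B_j=\max\Big\{\frac{\psi(\delta/(2j^2))^2}{(1-5\varepsilon)^2},\ \frac{\psi(\varepsilon)^2}{\varepsilon^2}\Big\}.$$

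**Algorithm 1: Threshold-Pinned Verification.** For $j=1,2,\dots$, with $h_j=2^{-j}$:

1. *Pilot.* Evaluate every pair $\lceil8(\varepsilon h_j)^{-2}\log(2d/\varepsilon)\rceil$ fresh times. Let $\nu$ be the empirical means, computed to accuracy $\varepsilon h_j/2$.
2. *Design.* Compute $(p,\rho)=\mathrm{Design}(\nu,h_j)$. If $\rho<h_j$, go to the next phase.
3. *Verification.* Evaluate each pair $\lceil B_jp_{w,v}/\rho^2\rceil$ fresh times. Let $\tilde\mu$ be the new empirical means, computed to accuracy $\varepsilon\rho$.
4. If $\|\tilde\mu-\nu\|_p\le3\varepsilon\rho$, return $F(\nu)$.

**Theorem 2 (Sample complexity).** *Fix $\varepsilon\in(0,1)$ and $\delta\in(0,\frac12)$. For every network and all priorities, Algorithm 1, run with a suitable accuracy $\Theta(\varepsilon)$, is efficient and $\delta$-correct on $\mathcal D$. For every $\mu\in\mathcal D\cap(0,1]^{N\times K}$,*

$$\mathbb E_\mu C\le(1+\varepsilon)H_\sharp\log\frac1\delta+O\Big(H_\sharp\Big[\frac d{\varepsilon^2}\log\frac d\varepsilon+\log\log H_\sharp\Big]\Big),$$

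*where the implied constant is absolute and*
$$H_\sharp=\min\{(1+\sqrt\sigma)^2H_{\rm opt},\ 2H_2\}.$$
*Under a common priority order, the bound holds with $H_\sharp=H_{\rm opt}$.*

On the networks of Theorem 1,
$$(1+\sqrt\sigma)^2\le(1+1/\alpha)^2<4\big(1+\tfrac1{2\alpha}\big)^2 .$$
Since $H_2\le2d/\Delta_{\min}^2$, our remainder is of the kind allowed in that theorem. The optimal factor for efficient algorithms there is therefore $\Theta(\alpha^{-2})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Proposition 2 shows that the factor $d$ in the remainder cannot be removed.

**Remark 1 (Comparison with SAE-Q).** The improvement in the leading term is unbounded, as Section 2 shows. At moderate confidence our remainder can exceed the SAE-Q bound. Alternating evaluations between the two algorithms, each run at confidence $\delta/2$, attains the smaller of their bounds up to a factor two.

## 7 CONCLUSION

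Player-optimal socially stable matchings can be learned efficiently, under arbitrary priorities, within a factor $O(\sigma)$ of the information bound at high confidence. Star and complete networks show that this order is necessary in general. We do not claim that $\sigma$ is the right factor for every individual network. Our comparison with the box-constrained benchmark carries the gap-independent additive term in (1), and so does not cover means on the boundary of the box.

## REFERENCES

Anonymous. Learning stable matchings under social influence: A bandit approach. Submission to ICLR, 2027.

A. Athanasopoulos, A.-M. George, and C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. *UAI*, 2026.

E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schlöter, and A. Trehan. Competitive query minimization for stable matching with one-sided uncertainty. *APPROX*, 2024.

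L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

R. Degenne, W. Koolen, and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.

N. Friedkin and E. Johnsen. Social influence and opinions. *J. Math. Sociol.*, 15, 1990.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

D. Gusfield and R. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

R. Hassin. Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.*, 17, 1992.

R. Hassin, J. Monnot, and D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *J. Comb. Optim.*, 14, 2007.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, 2012.

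Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20, 1980.

T. Pagare, A. Bandyopadhyay, and S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.

E. Petrank. The hardness of approximation: Gap location. *Comput. Complexity*, 4, 1994.

S. Plotkin, D. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 20, 1995.

## A Rotations and the Sharing Number

### A.1 Proof of Lemma 1

(a) If $M$ is unstable under $\lambda$, then $\lambda$ lies in a blocking half-space. Otherwise let $M'=F(\lambda)$, and let $S'\ne\varnothing$ be the set of players whose partners differ in $M$ and $M'$. All stable matchings match the same agents (Gusfield & Irving, 1989), so $M(S')=M'(S')$. Every player in $S'$ prefers $M'$.

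For $u\in S'$, arm $M(u)$ is thus desired by its partner in $M'$. Let $u'$ be the highest-priority player who desires it. Then $u'\in S'$, since otherwise $(u',M(u))$ blocks $M'$. Stability of $M$ gives $u\succ_{M(u)}u'$. The players between them do not desire $M(u)$, and in particular are matched. So $u\to u'$ is an arc satisfying (2). The map $u\mapsto u'$ on $S'$ has a cycle.

(b) Since $\Gamma$ is invertible, social utilities can be perturbed independently. The left sides of the assumed inequalities are distinct entries, and none is a threshold. An arbitrarily small perturbation therefore makes these inequalities strict and puts $\lambda$ in $\mathcal D$.

If $M$ is now unstable, as it is in the blocking case, we are done. Otherwise let $S$ be the vertex set of the cycle. For $u\in S$, the highest-priority player $n(u)$ desiring $M(u)$ ranks below $u$. It is the successor of $u$ or a guard on the cycle, so $n(u)\in S$.

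Along a cycle of the map $n$, give $M(u)$ to $n(u)$. Some players gain and none loses. A pair blocking the new matching must involve a player who desired that arm under $M$. This is impossible at an unchanged arm by stability of $M$, and at a reassigned arm by the choice of $n$. The new matching is stable, so $M$ is not player-optimal. □

### A.2 Proof of Proposition 1

By Cauchy–Schwarz,

$$y_u(q)=\min\Big\{\sum_wq_wf_w^2:\langle\gamma_u,f\rangle=1\Big\},\quad\text{attained at } f^u_w=y_u(q)\,\Gamma_{w,u}/q_w\ge0. \tag{3}$$

Taking $f$ to be the indicator of the support of $\gamma_u$ gives $y_u\le\sum_{w:\Gamma_{w,u}>0}q_w\le1$. Taking $f=e_u/\Gamma_{u,u}$ gives $y_u\le q_u/\alpha_u^2$. Summing over $u$ proves the general bounds.

On a ring, $\Gamma$ is symmetric and circulant, so $f=\gamma_u/\|\gamma_u\|_2^2$ gives $\sigma\le\|\gamma_u\|_2^{-2}$. The vector $\gamma_u$ is the law of a simple random walk from $u$ after a geometric number of steps with mean at most $1/\alpha$. By Chebyshev's inequality, at most $5/\sqrt\alpha$ sites carry mass at least $3/4$. Hence $\|\gamma_u\|_2^2\ge9\sqrt\alpha/80\ge\sqrt\alpha/9$. □

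## B Lower Bounds for Socially Stable Matching

### B.1 A labeled path problem

Consider a digraph with $m$ layers of $R$ nodes each, whose arcs join consecutive layers. A *full path* visits every layer. Each node $x$ has a label $\ell(x)$. Let $D_\ell$ be the number of nodes labeled $\ell$, and let $n_\ell$ be the number of them on a given full path.

**Lemma 2.** *For every $\kappa>0$ there is a constant $R$ for which it is NP-hard to distinguish:*

- *YES: there are $R$ full paths with pairwise disjoint label sets;*
- *NO: every full path has $\sum_\ell n_\ell^2/D_\ell\le\kappa m$.*

*Proof.* For some $\epsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic (Petrank, 1994).

For each edge $\{i,i'\}$ in turn, create one layer with labels $(i,s)$ and a following layer with labels $(i',s')$, where $s,s'\in\mathbb Z_3$. Join these nodes when $s\ne s'$. Join the second layer of each edge completely to the first layer of the next edge. Call this graph $G_1$, with $m_1$ layers.

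A proper coloring and its cyclic shifts give three label-disjoint full paths. Conversely, given a full path, color each vertex by its most frequent color on the path. Since $\sum_sn_{(i,s)}=\deg i=D_{(i,s)}$, we have
$$\sum_\ell n_\ell^2/D_\ell\le\sum_i\max_sn_{(i,s)}.$$
The right side counts the path nodes that agree with the coloring. Each monochromatic edge contributes a disagreeing node, so in the NO case the sum is at most $(1-\epsilon_0/2)m_1$.

Form $G_{t+1}$ by replacing each node $x$ of $G_1$ by a copy of $G_t$, in which label $\ell'$ becomes $(\ell(x),\ell')$. For each arc $x\to x'$, join the last layer of the copy at $x$ completely to the first layer of the copy at $x'$. Widths, depths and label multiplicities multiply. So do the numbers of label-disjoint paths constructed in the YES case.

A full path of $G_{t+1}$ consists of an outer path, with counts $n_\ell$, and an inner path with counts $n^x_{\ell'}$ at each of its nodes $x$. By Cauchy–Schwarz, for each outer label $\ell$,

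$$\sum_{\ell'}\frac{\big(\sum_{x:\ell(x)=\ell}n^x_{\ell'}\big)^2}{D_\ell D_{\ell'}}\le\frac{n_\ell}{D_\ell}\sum_{x:\ell(x)=\ell}\ \sum_{\ell'}\frac{(n^x_{\ell'})^2}{D_{\ell'}}.$$

By induction, the NO bound for $G_t$ is $(1-\epsilon_0/2)^tm_1^t$. Take $t$ to be a sufficiently large constant and $R=3^t$. □

### B.2 Proof of Theorem 1

We may assume $c\ge1$. Choose $\kappa\in(0,\frac14)$ and $\eta>0$ such that
$$Q:=\frac{1+2\alpha}{2\alpha+2\sqrt\kappa}\quad\text{satisfies}\quad c/Q^2<1-4\eta .$$
Take a graph from Lemma 2. Set $k=\lceil1/\kappa\rceil$, $J=Rk$, $g=\alpha/20$ and $H_0=2J/g^2$. These are all constants.

**Step 1: The market.** The players are:

- a root $o$;
- a player $u_x$ and $k$ *options* $u_{x,1},\dots,u_{x,k}$ for each node $x$;
- players $w_{\ell,1},\dots,w_{\ell,k}$ for each label $\ell$;
- a player $*$, who is the hub when the network is a star.

Each player $u\ne *$ has an arm $M(u)$ of its own. The priority lists begin as follows and continue arbitrarily.

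| Arm | Beginning of its priority list |
|---|---|
| $M(o)$ | $o$, all options of first-layer nodes, $*$ |
| $M(u_{x,j})$ | $u_{x,j},\ w_{\ell(x),j},\ u_x,\ *$ |
| $M(u_x)$ | $u_x$, all options of successors of $x$ (or $o$, if $x$ is in the last layer), $*$ |
| $M(w_{\ell,j})$ | $w_{\ell,j},\ *$ |

Every arm has its first choice, so there is no blocking half-space. Since $*$ is unmatched, the simple cycles are exactly
$$o\to u_{x_1,j_1}\to u_{x_1}\to\dots\to u_{x_m,j_m}\to u_{x_m}\to o,$$
where $x_1,\dots,x_m$ is a full path.

For distinct $u,w\ne*$, the vector $e_u-e_w$ is an eigenvector of both $P$ and $P^\top$. Its eigenvalue is $0$ on the star and $-1/(N-1)$ on the complete network. Hence, for some $a\in[\alpha/2,\alpha]$,

$$\gamma_u-\gamma_w=\Gamma^\top(e_u-e_w)=a(e_u-e_w). \tag{4}$$

Define $\nu$ by setting all social utilities to $\frac12$, except that in each column $v=M(u_{x,j})$,
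$$\theta_{w_{\ell(x),j},v}=\tfrac12+(1+a)g,\qquad\theta_{u_x,v}=\tfrac12-ag .$$
The matrix $\Gamma^{-\top}=(I-(1-\alpha)P^\top)/\alpha$ fixes constant vectors and has absolute row sums at most $2/\alpha$. So all entries of $\nu$ lie in $[0.3,0.7]$.

Obtain $\mu$ by adding $\zeta v/K$ to every entry of column $v\in[K]$, where $\zeta\le\alpha g/4$ is a sufficiently small positive rational constant. Then $\Delta_{\min}\ge\zeta/K$. The guard $w_{\ell(x),j}$ still desires $M(u_{x,j})$, so Lemma 1(a) gives $F(\mu)=M$.

**Step 2: NO instances are cheap.** Let $\nu+z\in\mathrm{Alt}(M)$ and write $s_u=\langle\gamma_u,z_{M(u)}\rangle$. Take a cycle from Lemma 1(a). For each of its $m$ arcs $u_{x,j}\to u_x$, put $v=M(u_{x,j})$, $u=u_x$ and $w=w_{\ell(x),j}$. Subtracting the two inequalities in (2) and using (4) gives

$$(1+2a)g\le a(z_{u,v}-z_{w,v})-s_u+s_w. \tag{5}$$

Define three designs that do not depend on the cycle.

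- $p^1$ is uniform on the $2Jm$ entries $(u_x,M(u_{x,j}))$ and $(w_{\ell(x),j},M(u_{x,j}))$.
- $p^2$ has column $M(u_x)$ equal to $\gamma_{u_x}/(Rm)$ for every $x$.
- $p^3$ has column $M(w_{\ell,j})$ equal to $D_\ell\gamma_{w_{\ell,j}}/(Jm)$ for every $\ell,j$.

We sum the terms of (5) over the cycle. Jensen's inequality gives $s_u^2\le\sum_i\Gamma_{i,u}z_{i,M(u)}^2$. With Cauchy–Schwarz and $\kappa k\ge1$, we get
$$\sum(z_{u,v}-z_{w,v})\le2m\sqrt J\,\|z\|_{p^1},\qquad-\sum s_u\le m\sqrt R\,\|z\|_{p^2}\le m\sqrt{\kappa J}\,\|z\|_{p^2}.$$
Let $n_{\ell,j}$ count the arcs of the cycle guarded by $w_{\ell,j}$. Since $\sum_jn_{\ell,j}^2\le n_\ell^2$, the NO promise gives
$$\sum s_w\le\Big(\sum_{\ell,j}\frac{n_{\ell,j}^2}{D_\ell}\Big)^{1/2}\Big(\sum_{\ell,j}D_\ell s_{w_{\ell,j}}^2\Big)^{1/2}\le m\sqrt{\kappa J}\,\|z\|_{p^3}.$$

Let $p$ mix the three designs in proportions $2a:\sqrt\kappa:\sqrt\kappa$. Concavity of the square root yields
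$$(1+2a)g\le\sqrt J\,(2a+2\sqrt\kappa)\|z\|_p .$$
The ratio $(1+2a)/(2a+2\sqrt\kappa)$ decreases in $a$, so $r^*(\mu,M)\ge Qg/\sqrt J-\zeta$. For small $\zeta$, this gives $cH_{\rm opt}(\mu)\le(1-4\eta)H_0$.

**Step 3: YES instances have many disjoint alternatives.** For each of the $R$ label-disjoint paths and each $j\in[k]$, define a perturbation $z$ as follows. For every node $x$ on the path, with $w=w_{\ell(x),j}$, set
$$z_{M(w)}=g\mathbf 1,\qquad z_{M(u_{x,j})}=g(e_{u_x}-e_w).$$
All other columns are zero.

By (4), at $\nu+z$ the utility of $M(u_{x,j})$ is $\frac12$ for $u_x$ and $\frac12+g$ for $w$. Each equals that player's threshold. The remaining comparisons in (2), along the cycle that uses option $j$ at every node, are unchanged ties. By Lemma 1(b), $\nu+z$ lies in the closure of $\mathrm{Alt}(M)$.

These $J$ perturbations have disjoint supports, and their nonzero entries are $\pm g$. Choose alternatives $\lambda^1,\dots,\lambda^J$ within maximum-norm distance $\zeta$ of the corresponding points. They lie in $(0,1]^{N\times K}$, and for small $\zeta$ every pair satisfies

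$$\sum_{i=1}^J(\lambda^i_{w,v}-\mu_{w,v})^2\le(g+2\zeta)^2+4J\zeta^2\le(1+\eta/2)g^2. \tag{6}$$

**Step 4: Simulation.** Suppose the algorithm exists. Choose $L=\log(1/\delta)$ polynomially large, so that the additive term in its guarantee is at most $\eta H_0L$. Run it on $\mu$ for at most $T=(1-2\eta)H_0L$ evaluations.

In the NO case, $\mathbb E C\le(1-3\eta)H_0L$. By Markov's inequality, the algorithm stops within the budget with probability at least $\eta$.

In the YES case, let $N_{w,v}$ be the evaluation counts of the truncated run. The log-likelihood ratio of $\mu$ against $\lambda^i$ is
$$\Lambda_i=\tfrac12\sum_{w,v}N_{w,v}(\lambda^i_{w,v}-\mu_{w,v})^2+X_i .$$
Under $\mu$, the term $X_i$ is a stopped centered martingale with variance at most $2g^2T=O(L)$. By (6), on every run the first term is at most $(1-3\eta/2)L$ for some $i$. By Chebyshev's inequality, all $X_i\le\eta L/2$ with probability $1-O(1/L)$, and then some $\Lambda_i\le(1-\eta)L$.

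Let $E$ be the event that the truncated run returns $M$. Changing measure gives
$$\Pr_\mu\big(E,\ \Lambda_i\le(1-\eta)L\big)\le e^{(1-\eta)L}\Pr_{\lambda^i}(E)\le e^{-\eta L}.$$
The probability of stopping within the budget is thus at most $\delta+Je^{-\eta L}+O(1/L)$, which is below $\eta/2$ for large $L$.

The run takes polynomial time, and the finitely many bits it reads can be sampled in polynomial time with negligible error. A constant number of repetitions decides the problem of Lemma 2 with bounded error. □

### B.3 Proof of Proposition 2

Take $\Gamma=I$ and players $u_1,\dots,u_n,w_1,\dots,w_n,*$, each except $*$ with an arm of its own. Arm $M(u_i)$ ranks $u_i$ first, then all the $w_j$, then $u_{i+1}$ (indices modulo $n$), then $*$. Arm $M(w_j)$ ranks $w_j$ first and $*$ second. There is no blocking half-space, and the only cycle is $u_1\to\dots\to u_n\to u_1$.

Fix $g\in(0,\frac18]$. Choose a generic $\lambda^0\in(0,1)^{N\times K}$ with all thresholds equal to $\frac12$, in which $u_{i+1}$ desires $M(u_i)$ and all $n^2$ entries $e=(w_j,M(u_i))$ lie in $(\frac12-g,\frac12)$. By the proof of Lemma 1(b), $F(\lambda^0)\ne M$.

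Let $\mu^e$ add $2g$ to entry $e$. Then $F(\mu^e)=M$, and every alternative reverses this guard's comparison, whose gap is at least $g$. Splitting the design equally between the two compared entries gives $H_{\rm opt}(\mu^e)\le8/g^2$.

Let $T=4\max_e\mathbb E_{\mu^e}C$, which we may assume is finite. The algorithm returns $M$ within $T$ evaluations with probability at least $0.65$ under each $\mu^e$, and at most $0.1$ under $\lambda^0$. Under $\lambda^0$, some $e$ receives at most $T/n^2$ of the first $T$ evaluations in expectation. The chain rule and data processing give $2g^2T/n^2\ge\mathrm{kl}(0.1,0.65)>\frac12$. Some $\mu^e$ therefore costs at least $n^2/(16g^2)=\Omega(dH_{\rm opt}(\mu^e))$. □

## C Construction of the Certificate

Fix $\nu$ and $M=F(\nu)$. Call $z$ *pinned* if there is a simple cycle, with vertex set $S$, such that $z$ vanishes outside the columns $M(S)$ and every arc $u\to u'$ of the cycle satisfies

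$$\theta_{u',M(u)}(\nu+z)\ge t_{u'}(\nu+z),\qquad\theta_{w,M(u)}(\nu+z)\le t_w(\nu)\quad\text{for }w\in W(u,u'). \tag{7}$$

Let $Z$ consist of the pinned perturbations and those $z$ for which $\nu+z$ lies in a blocking half-space. Put $r_Z(p)=\inf_{z\in Z}\|z\|_p$. A guard off the cycle has $t_w(\nu+z)=t_w(\nu)$, so Lemma 1(b) gives

$$r_Z(p)\ge r(p;\nu,M). \tag{8}$$

### C.1 Pinning the thresholds

Let $p$ be a positive design with row sums $q$. Define $\pi$ by giving it column $y_u(q)\gamma_u$ at arm $M(u)$ for every matched $u$, and zero columns at unmatched arms. Its mass $Y$ is a sum of at most $K$ terms $y_u(q)\le1$, so $Y\le\sigma$.

**Lemma 3 (Pinning inequality).** *For $b\ge\sqrt Y$, the design $p^b=(p+\pi/b)/(1+Y/b)$ satisfies*
$$r(p^b;\nu,M)\ge r_Z(p)/(1+b).$$

*Proof.* Let $\lambda=\nu+\xi\in\mathrm{Alt}(M)$. We claim that $r_Z(p)\le\|\xi\|_p+\|\xi\|_\pi$. This is immediate if $\lambda$ lies in a blocking half-space. Otherwise take a cycle with vertex set $S$ from Lemma 1(a).

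For each matched $u$, let $s_u=\max\{0,t_u(\lambda)-t_u(\nu)\}$. With $f^u$ from (3), let $f$ be the coordinatewise maximum of the nonnegative vectors $s_uf^u$. Then $\langle\gamma_u,f\rangle\ge s_u$ for every matched $u$. By (3) and Jensen's inequality,

$$\sum_wq_wf_w^2\le\sum_uy_u(q)s_u^2\le\|\xi\|_\pi^2 .$$

Set $z_v=\xi_v-f$ for $v\in M(S)$ and $z_v=0$ otherwise. The first inequality in (7) compares two arms of $M(S)$, both lowered by $f$, so it follows from (2). For any guard $w$,
$$\theta_{w,M(u)}(\nu+z)\le t_w(\lambda)-s_w\le t_w(\nu).$$
Thus $z$ is pinned. The triangle inequality gives $\|z\|_p\le\|\xi\|_p+(\sum_wq_wf_w^2)^{1/2}$, which proves the claim.

Finally, Cauchy–Schwarz and $Y/b\le b$ give
$$(\|\xi\|_p+\|\xi\|_\pi)^2\le(1+b)\big(\|\xi\|_p^2+\|\xi\|_\pi^2/b\big)\le(1+b)^2\|\xi\|_{p^b}^2.\qquad\square$$

### C.2 Searching over correlated rotations

**Lemma 4 (Approximate separation).** *Given a rational design $p\ge\varepsilon/d$ and a rational $\rho>0$, one can, in time polynomial in the input length and $1/\varepsilon$, either find $z\in Z$ with $\|z\|_p\le(1+3\varepsilon)\rho$ or correctly report that $r_Z(p)\ge\rho$.*

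*Proof.* The at most $d$ blocking half-spaces are handled by projection. It remains to treat pinned perturbations.

**Step 1: Step costs.** Call $\langle\gamma_u,z_{M(u)}\rangle$ the *level* of $u$. For an arc $u\to u'$ with $v=M(u)$, let $\phi_{u,u'}(\tau,\tau')$ be the minimum of $\sum_ip_{i,v}\xi_i^2$ over $\xi\in\mathbb R^N$ subject to

$$\begin{aligned}\langle\gamma_u,\xi\rangle&\le\tau,\\ \theta_{u',v}(\nu)+\langle\gamma_{u'},\xi\rangle&\ge t_{u'}(\nu)+\tau',\\ \theta_{w,v}(\nu)+\langle\gamma_w,\xi\rangle&\le t_w(\nu)\qquad(w\in W(u,u')).\end{aligned}$$

The program is feasible because $\Gamma$ is invertible. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). The value is nonincreasing in $\tau$ and nondecreasing in $\tau'$.

A *closed walk* is a sequence $(u_0,\tau_0),\dots,(u_k,\tau_k)$ along arcs, with $k\ge1$, $u_k=u_0$ and $\tau_k\ge\tau_0$. Its cost is the sum of its step costs.

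**Step 2: Closed walks yield pinned perturbations.** Suppose $u_i=u_j$ with $i<j<k$. If $\tau_j\ge\tau_i$, keep only the part from $i$ to $j$. Otherwise delete that part, so that the next step starts from the higher level $\tau_i$. Either way we obtain a shorter closed walk of no greater cost.

Repeating this gives a simple cycle. Using its step minimizers as the columns $z_{M(u)}$ gives a pinned $z$ with $\|z\|_p^2$ at most the original cost.

**Step 3: Discretization.** Suppose a pinned $z$ has $\|z\|_p\le\rho$, and fix $u_0$ on its cycle. The entries of $z$ are at most $\rho d/\varepsilon$ in absolute value. Subtract one constant in $[0,\varepsilon\rho)$ from all entries in the columns $M(S)$, so that the level of $u_0$ lies in $\varepsilon\rho\mathbb Z$. This preserves (7).

Let $G$ be the ceiling of the largest absolute entry of $\Gamma^{-1}$, and put $\zeta=\varepsilon\rho/G$. Round every other level down to $\zeta\mathbb Z$ by subtracting a multiple of $\Gamma^{-\top}e_u$ from column $M(u)$. This lowers $t_u$ and changes no other social utility, so it also preserves (7).

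Each of the two operations moves entries by at most $\varepsilon\rho$. We obtain a closed walk with at most $N$ steps and cost at most $(1+2\varepsilon)^2\rho^2$. Its levels lie in
$$\mathcal G=\zeta\mathbb Z\cap[-(d/\varepsilon+2)\rho,\ (d/\varepsilon+2)\rho],$$
and its starting level lies in $\mathcal G\cap\varepsilon\rho\mathbb Z$.

Let $\omega=\varepsilon\rho^2/N$. Allow a step of cost $\phi$ to be *charged* any integer $i\ge1$ with $\phi\le i\omega$. The walk above admits total charge at most $n_{\max}=\lfloor(1+3\varepsilon)^2N/\varepsilon\rfloor$.

**Step 4: Dynamic program.** Enumerate the $O(Nd/\varepsilon^2)$ starting states $(u_0,\tau_0)$. Let $\mathrm{top}(u,n)$ be the highest level at which $u$ can be reached with total charge $n$, using levels in $\mathcal G$. Initially $\mathrm{top}(u_0,0)=\tau_0$, and unreachable states are omitted. By monotonicity, $\mathrm{top}(u',n)$ is the largest $\tau'\in\mathcal G$ such that
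$$\phi_{u,u'}\big(\mathrm{top}(u,n-i),\tau'\big)\le i\omega$$
for some arc $u\to u'$ and some $1\le i\le n$. For each arc and charge, binary search finds this $\tau'$ with $O(\log|\mathcal G|)$ quadratic programs.

If $\mathrm{top}(u_0,n)\ge\tau_0$ for some start and some $1\le n\le n_{\max}$, Step 2 produces the required $z$. Otherwise Step 3 shows that no pinned perturbation has norm at most $\rho$. □

### C.3 Optimizing the design

**Lemma 5.** *Let $Z'$ be any set with a separation routine as in Lemma 4. If $\sup_pr_{Z'}(p)>(1+3\varepsilon)^2\rho$, then a positive design certified to satisfy $r_{Z'}(p)\ge\rho$ can be found in polynomial time.*

*Proof.* Start with weight $\omega_e=1$ on each pair $e$. Put $\beta=\varepsilon^2/d$ and $\rho'=(1+3\varepsilon)\rho$. In round $t$, call the routine at $p=(1-\varepsilon)\omega/\|\omega\|_1+\varepsilon/d$, and stop if it certifies $p$.

If it returns $z^t$, let $g^t_e$ be $(z^t_e/\rho')^2$ rounded down to a multiple of $\varepsilon$, and multiply $\omega_e$ by $1+\beta g^t_e$. The rounding keeps bit lengths polynomial. We have $\beta g_e^t\le\varepsilon$ and, before the update, $\langle\omega,g^t\rangle\le\|\omega\|_1/(1-\varepsilon)$.

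Suppose $T=\lceil\log d/(\beta\varepsilon)\rceil$ rounds pass without success. Then for every $e$,
$$(1-\varepsilon)\beta\sum_tg^t_e\le\log\omega_e\le\log\|\omega\|_1\le\log d+\frac{\beta T}{1-\varepsilon}.$$
The average of $(z^t_e/\rho')^2$ over $t$ is therefore at most
$$\varepsilon+\frac\varepsilon{1-\varepsilon}+\frac1{(1-\varepsilon)^2}\le(1+3\varepsilon)^2 .$$
So every design $p$ has $\|z^t\|_p\le(1+3\varepsilon)^2\rho$ for some $t$, contradicting the hypothesis. □

### C.4 Proof of Proposition 3

For every $\rho_0=(h/2)(1+\varepsilon)^i\le N+1$ with $i\ge0$, run the procedure of Lemma 5, for at most $T$ rounds, on each of two sets.

- On $Z$, a success is converted by Lemma 3 into a design with certified radius $\rho_0/(1+b)$. Here $b$ is a rational number in $[\sqrt Y,(1+\varepsilon)\sqrt Y]$.
- On $Z_2=\{z:\nu+z\notin\mathcal D\}$, separation is by projection onto $N\binom K2$ hyperplanes. A success certifies radius $\rho_0$, since the segment from $\nu$ to any alternative contains a tie.

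Under a common priority order the arc graph is acyclic. Lemma 1(a) then gives $r(p;\nu,M)\ge r_Z(p)$, so we skip the conversion and certify $\rho_0$.

Return the design with the largest certified radius, or the uniform design and $\rho=0$ if no run succeeds.

For $Z'\in\{Z,Z_2\}$, let $\bar r=\min\{\sup_pr_{Z'}(p),N+1\}$. If $\bar r\ge h$, the grid contains a point with
$$\frac{\bar r}{(1+\varepsilon)(1+3\varepsilon)^2}\le\rho_0<\frac{\bar r}{(1+3\varepsilon)^2},$$
and that run succeeds. By (8), $\sup_pr_Z(p)\ge r^*(\nu,M)$, and by definition $\sup_pr_{Z_2}(p)=r_2(\nu)$. Also $1+b\le(1+\varepsilon)(1+\sqrt\sigma)$ and $1+\sqrt\sigma\le N+1$. Hence, whenever $r_\sharp(\nu)\ge h$,
$$\rho\ge\frac{\min\{r_\sharp(\nu),1\}}{(1+\varepsilon)^2(1+3\varepsilon)^2}\ge(1-8\varepsilon)\min\{r_\sharp(\nu),1\}.\qquad\square$$

## D Proof of Theorem 2

**Step 1: Correctness.** If $X$ has $d$ independent, centered, 1-sub-Gaussian coordinates, then $\Pr(\|X\|_2^2>d+2\sqrt{dt}+2t)\le e^{-t}$ (Hsu et al., 2012). Let $\bar\mu$ be the unrounded means of a verification batch. Its counts are fixed by the past, so conditionally on the past,

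$$\Pr\big(\|\bar\mu-\mu\|_p>\rho\,\psi(x)/\sqrt{B_j}\big)\le x. \tag{9}$$

If $F(\nu)\ne F(\mu)$, Proposition 3 gives $\|\mu-\nu\|_p\ge\rho$. Acceptance then forces $\|\bar\mu-\mu\|_p\ge(1-4\varepsilon)\rho$, which by (9) has probability at most $\delta/(2j^2)$. Summing over $j$ bounds the error probability by $\delta$.

**Step 2: Accurate pilots.** Put $r=\min\{r_\sharp(\mu),\frac12\}\le r^*(\mu,F(\mu))$. Call a pilot *accurate* if $\|\nu-\mu\|_\infty\le\varepsilon h_j$. By a union bound, this has conditional probability at least $1-\varepsilon$.

Suppose the pilot is accurate and $h_j\le(1-\varepsilon)r$. Then $F(\nu)=F(\mu)$. Otherwise $\nu$ would be a limit of alternatives, giving $r^*(\mu,F(\mu))\le\varepsilon h_j<r$. By the Lipschitz property, $r_\sharp(\nu)\ge(1-\varepsilon)r\ge h_j$, so Proposition 3 gives

$$\rho\ge(1-9\varepsilon)r. \tag{10}$$

If instead $h_j>(1-\varepsilon)r$, any verification has $\rho\ge h_j$, and (10) holds again. Thus every verification that follows an accurate pilot satisfies (10).

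Such a verification accepts with probability at least $1-\varepsilon$. Indeed, the pilot error and the rounding error are each at most $\varepsilon\rho$, and by (9) so is the sampling error with that probability.

**Step 3: Termination.** Let $j^*$ be the first index with $h_{j^*}\le r/2$, so that $j^*\ge2$ and $4^{j^*}<16/r^2$. Since $1-9\varepsilon>\frac12$, from phase $j^*$ on an accurate pilot always leads to verification. The probability $P_j$ of reaching phase $j$ therefore satisfies $P_{j^*+i}\le(2\varepsilon)^i$. The algorithm stops almost surely, and since $8\varepsilon\le0.4$,

$$\sum_jP_j4^j=O(r^{-2}),\qquad\sum_jP_j4^j\log j=O(r^{-2}\log j^*). \tag{11}$$

**Step 4: Expected cost.** The inequality $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$ gives $B_j\le B+O(\log j)$, where
$$B=2(1+O(\varepsilon))\log(1/\delta)+O\big(\varepsilon^{-2}d\log(d/\varepsilon)\big).$$
We split the cost into three parts.

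- By (11), the pilots and all upward rounding of counts cost $O(r^{-2}\varepsilon^{-2}d\log(d/\varepsilon))$ in expectation.
- A verification after an inaccurate pilot costs at most $4^jB_j$. These contribute at most $\varepsilon\sum_jP_j4^jB_j=O(\varepsilon r^{-2}(B+\log j^*))$.
- Let $P'_j\le P_j$ be the probability of verifying in phase $j$ after an accurate pilot. Each such verification stops the algorithm with probability at least $1-\varepsilon$, so $\sum_jP'_j\le1/(1-\varepsilon)$. By (10) and the geometric tail of $P_j$, these contribute at most
$$\sum_j\frac{P'_jB_j}{(1-9\varepsilon)^2r^2}\le\frac{(1+O(\varepsilon))B+O(\log j^*)}{r^2}.$$

For $\mu\in(0,1]^{N\times K}$ we have $2/r^2=H_\sharp\ge8$ and $\log j^*=O(\log\log H_\sharp)$. Adding the three parts and dividing $\varepsilon$ by a suitable absolute constant gives the stated bound. Each phase computes empirical means, one Gale–Shapley matching and one call to Design, so the algorithm is efficient. □
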